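# Model Access Does Not Make Local Explanations Auditable

Claude

*Autonomous unpublished manuscript*

## Abstract

A local explanation claims that a simple classifier imitates a complex one near the point being explained. Bhattacharjee and von Luxburg showed that checking such claims can take an infeasible amount of data, and proposed an auditor with access to the model as the remedy. We show that, for linear explanations centered at the explained point, this remedy fails for every model that is not already close to linear.

On smooth, concentrated distributions in $\mathbb R^d$, an auditor who knows the entire model and has $e^{cd}$ samples cannot certify such explanations once their radius exceeds a constant. If the auditor may excuse outliers, the same conclusion holds on Gaussian data above a sharp radius of order $d^{1/4}$. The latter result rests on a geometric theorem: two sets that are linearly separable in every ball of radius $r\le\sqrt d$ are separated by one hyperplane, up to Gaussian mass $6e^{-cr^4/d}$. Finally, we show that if users request explanations at randomly displaced points, a constant number of them can verify the mean loss, for every model and distribution and without model access.

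## 1 Introduction

Suppose that a bank attaches to each credit decision a linear rule that is said to describe its model near the applicant. An applicant who distrusts the bank will want to know whether the rule really predicts how similar people are treated. Bhattacharjee and von Luxburg (2024) proved that applicants who pool their decisions and explanations may need roughly $1/\lambda$ of them to find out. Here $\lambda$ is the probability mass of an explanation's region, which in high dimension can be exponentially small.

Their lower bound fixes the data distribution and hides the model, so it disappears once the model is disclosed. They concluded that the way forward is a third party with more access to the model, and asked what kind of access is needed.

We study the strongest such access. Our auditor knows the model and the explainer, has unlimited computation, and may question the provider. Only its trusted data is limited. We ask which models have explanations that this auditor can approve.

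### 1.1 Our contributions: which models can be audited

**Only nearly linear models pass** (Theorem 4.1). Take a smooth, concentrated distribution, any classifier, and any linear explanations on balls of more than constant radius around the explained points. If the explanations can be certified from $e^{cd}$ samples, then the classifier is close to a single linear classifier. The classifier here is not chosen by an adversary, and the explanations may well be faithful.

**Excusing outliers only moves the threshold** (Theorems 4.2–4.4). We then let the auditor discard a small part of the population. For every distribution and explainer this gives a dichotomy. Explanations that make no errors at all outside a small set need a constant number of samples, and all others need $\Omega(\lambda^{-1/2})$. Our main technical result shows that on Gaussian data, linear explanations of the first kind with radius $r\gg d^{1/4}$ exist only for nearly linear models. The exponent $1/4$ is optimal.

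**Hiding the explained point removes the obstacle** (Theorem 5.1). If each user requests the explanation of a random ball containing their point, the users can estimate the mean loss on their own.

For standard Gaussian data and a small constant tolerance, the results are as follows.

| Explanations | Claim being audited | Radius up to which a model far from linear can pass |
|---|---|---|
| centered at the user | small explainability loss | $\Theta(1)$ |
| centered at the user | small loss after discarding outliers | $\Theta(d^{1/4})$ |
| randomly displaced | small mean loss | any radius at which the claim is true |

Our constants are not optimized, and the lower bounds should be read asymptotically in $d$.

### 1.2 Related Work

Dasgupta et al. (2022) and Bhattacharjee and von Luxburg (2024) study auditing from sampled decisions and explanations. The closest later work is that of Bressan et al. (2026), who characterize when average labels over neighborhoods can be learned. They show that this can be hard even for a known classifier, with star graphs as a basic example, and Lemma A.1 below also uses stars. Their bounds concern constant local classifiers and are worst-case over distributions. Ours concern a one-sided test that has to accept only one given distribution, and they determine the structure of the models that pass.

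Günther et al. (2025) conjecture that useful local explanations exist only for simple models, and prove a version of this in terms of informativeness over function classes. Our results give a version for individual models, with auditability as the notion of usefulness. Yadav et al. (2025) verify cryptographically that an explanation algorithm was run correctly, which is a different property from faithfulness on the population.

Several of our tools have earlier sources.

- The simulation argument that removes the provider from our lower bounds is due to Chiesa and Gur (2018).
- The duality in Theorem 4.2 parallels the transport description of adversarial risk by Bhagoji et al. (2019).
- For *constant* classifiers, the analogue of Theorem 4.3 is Gaussian concentration, which is known to force adversarial examples (Mahloujifar et al., 2019).
- The proof of Theorem 4.3 is a variational counterpart of stochastic localization (Eldan, 2013). Its time-dependent exponent follows Gross (1975).
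- Checking a prover against a hidden sample, as in Theorem 5.1, is a standard private-coin idea (Goldreich et al., 1991).

Transport inequalities that exploit centering or equal means appear in Fathi (2018) and Bołbotowski and Bouchitté (2024). We do not use them, and we know of no earlier form of Theorem 4.3.

## 2 Local Explanations

### 2.1 Preliminaries

Let $f:\mathbb R^d\to\{\pm1\}$ be a classifier and $\mu$ a distribution on $\mathbb R^d$. We write $B(x,r)$ for the closed Euclidean ball. We write $\mathcal L_d$ for the linear classifiers, including the two constant ones, and set
$$\operatorname{dist}_\mu(f,\mathcal L_d)=\inf_{g\in\mathcal L_d}\mu(f\ne g).$$

Following Bhattacharjee and von Luxburg, an **explainer** $E$ assigns to each $x$ a region $R_x\ni x$ and a classifier $g_x$. We call $E$ **linear** if every $g_x$ lies in $\mathcal L_d$. Gradient-based methods are modeled by linear explainers with $R_x=B(x,r)$. Perturbing every feature by a fixed fraction of its scale, as in SmoothGrad (Smilkov et al., 2017), corresponds to $r$ of order $\sqrt d$. All sets and maps, including $x\mapsto(R_x,g_x)$, are assumed to be Borel.

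### 2.2 Two measures of how accurate an explainer is

We keep $f$ and $E$ fixed and display the dependence on the distribution instead.

**Definition 2.1.** The **local loss** and the **explainability loss** under a distribution $\nu$ are
$$L^\nu(x)=\Pr_{y\sim\nu}[g_x(y)\ne f(y)\mid y\in R_x],\qquad L^\nu_\gamma=\Pr_{x\sim\nu}[L^\nu(x)\ge\gamma].$$
We set $L^\nu(x)=0$ if $\nu(R_x)=0$.

These are the losses of Bhattacharjee and von Luxburg. We also use a more forgiving one.

**Definition 2.2.** The **trimmed loss** is
$$\widetilde L^\nu_\gamma=\inf_Z\Big(\nu(Z)+\nu\{x\notin Z: L^{\nu|Z^c}(x)\ge\gamma\}\Big),$$
where $\nu|Z^c$ is $\nu$ conditioned on the complement of $Z$.

Thus any set $Z$ may be removed from the population at the price of its mass. Taking $Z=\emptyset$ gives $\widetilde L^\nu_\gamma\le L^\nu_\gamma$.

## 3 The Auditing Framework

The provider makes a *claim* about the unknown distribution, such as "$L_\gamma\le\epsilon$".

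**Definition 3.1.** A claim can be **certified at $\mu$ from $n$ samples** if some randomized test on $(\mathbb R^d)^n$

1. accepts a sample from $\mu^n$ with probability at least $2/3$, and
2. accepts a sample from $\nu^n$ with probability at most $1/3$, for every $\nu$ under which the claim is false.

The test may depend arbitrarily on $f$, $E$ and $\mu$.

This covers access to parameters, source code and training data. It also covers interaction with a provider who knows the distribution. Indeed, a dishonest provider can behave exactly as the honest one would under $\mu$, and the auditor together with that strategy is a test. What the auditor may not do is take the provider's description of the population on trust.

Our lower bounds use the following observation.

**Lemma 3.2.** Let $\nu$ be a random distribution under which a claim is false with probability at least $1-\delta_1$. Suppose that $\mathbb E[\nu^n]$ is within total variation distance $\delta_2$ of $\mu^n$. If $\delta_1+\delta_2<1/3$, the claim cannot be certified at $\mu$ from $n$ samples.

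*Proof.* A test would accept a sample from $\mathbb E[\nu^n]$ with probability at least $2/3-\delta_2$ and at most $1/3+\delta_1$. ∎

## 4 Which models have auditable explanations?

### 4.1 Only nearly linear models pass an audit

**Theorem 4.1 (auditable linear explanations require a linear model).** There are absolute constants $c,d_0>0$ for which the following holds. Let $d\ge d_0$, $r>0$ and $\omega\le1/200$. Let $\mu$ have a density $p$, and assume that

1. $\log p$ is $(cd/r)$-Lipschitz, and
2. the open $cr$-neighborhood of every set of mass at least $1/20$ has mass at least $1-\omega$.

Let $f$ be any classifier and $E$ any linear explainer with $R_x=B(x,r)$. If "$L_{1/2}\le1/2$" can be certified at $\mu$ from $n\le e^{cd}$ samples, then
$$\operatorname{dist}_\mu(f,\mathcal L_d)\le\omega+e^{-cd}.$$

The same conclusion follows for every stronger claim "$L_\gamma\le\epsilon$" with $\gamma,\epsilon\le1/2$.

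For independent Laplace or logistic features, the assumptions hold for all $C\le r\le c\sqrt d$, with $C$ an absolute constant and $\omega=e^{-\Omega(r)}$. This follows from the Poincaré inequality (Ledoux, 2001). Up to constants, the standard Gaussian is covered too: making its tails exponential beyond radius $3\sqrt d$ moves mass at most $e^{-d}$, which $e^{cd}$ samples do not detect.

A constant lower bound on $r$ is necessary. For $f(x)=\operatorname{sign}(x_1x_2)$, the explanation $g_x\equiv f(x)$ makes no errors unless $\min(|x_1|,|x_2|)\le r$. For small $r$ the auditor can check that this event is rare.

**Proof intuition of Theorem 4.1.** Suppose that many explanations err on an $e^{-d/200}$ fraction of the volume of their ball. Then many mutually distant users share a common error point. A tiny mass placed at that point dominates all their regions and is never sampled. Certifiable explanations must therefore be exponentially accurate. Nearby explanations then almost coincide, and concentration of measure forces a single hyperplane. The full proof is in Appendix A.

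### 4.2 A dichotomy for auditors who excuse outliers

The argument above exploits a tiny subpopulation, which one may prefer to ignore. We therefore turn to the trimmed loss. Define the **exceptional mass** of $E$ by
$$\tau=\inf\{\mu(Z): g_x(y)=f(y)\text{ for all }x,y\notin Z\text{ with }y\in R_x\}.$$
Let $\lambda>0$ be any upper bound on the mean local mass $\mathbb E_{x\sim\mu}\,\mu(R_x)$.

**Theorem 4.2 (only exact explanations can be certified).** Let $\mu$, $f$ and $E$ be arbitrary, and let $0<\gamma\le1/2$ and $0<\epsilon<1$.

1. If $\tau<\epsilon/2$, then "$\widetilde L_\gamma\le\epsilon$" can be certified at $\mu$ from $O(1/\epsilon)$ samples.
2. If $\tau>4\epsilon$ and $\lambda\le\epsilon^2/1000$, then it cannot be certified at $\mu$ from $n\le\frac18\sqrt{\epsilon/\lambda}$ samples.

So being right on average over a region does not suffice. Outside a small set, the explanations have to be right everywhere. The proof is in Appendix B.

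### 4.3 From locally linear to globally linear

It remains to find the models that have exact linear explanations. Say that $A_+$ and $A_-$ are *linearly separable in* a ball $B$ if some $g\in\mathcal L_d$ equals $+1$ on $A_+\cap B$ and $-1$ on $A_-\cap B$.

**Theorem 4.3 (local separation implies global separation).** Let $\mu=\mathcal N(0,I_d)$ and $r\le\sqrt d$. If $A_+,A_-\subseteq\mathbb R^d$ are linearly separable in every ball of radius $r$, then some $g\in\mathcal L_d$ satisfies
$$\mu(A_+\cap\{g=-1\})+\mu(A_-\cap\{g=+1\})\le6\exp\!\Big(-\frac{(r/1001)^4}{d}\Big).$$

No smoothness or margin is assumed, and the sets need not cover the space. The local hyperplanes can therefore turn within the gap between the sets, and the argument for Theorem 4.1 does not apply.

**Proof intuition of Theorem 4.3.** If no hyperplane works, the two sets carry probability measures of bounded density with equal means. We compare these measures to a Gaussian of variance $e^{-t}$, and reoptimize them as $t$ grows while keeping their means equal. The second-order optimality condition shows that their relative entropy grows no faster than $e^{2t}$. It reaches order $d$ only at variance $d^{-1/2}$, that is, at radius $d^{1/4}$. Two measures with equal means inside one ball cannot be separated there.

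Entropy alone would allow some mass to remain far outside the ball. We control this mass with a Rényi divergence, and the main difficulty is to do so without raising the exponent $2$. The full proof is in Appendix C.

**Theorem 4.4 (excusing outliers does not help above radius $d^{1/4}$).** Let $\mu=\mathcal N(0,I_d)$, $r\le\sqrt d$, $0<\gamma\le1/2$ and $0<\epsilon<1$. Let $f$ be any classifier and $E$ any linear explainer with $R_x\supseteq B(x,r)$ and $\lambda\le\epsilon^2/1000$. If "$\widetilde L_\gamma\le\epsilon$" can be certified at $\mu$ from $n\le\frac18\sqrt{\epsilon/\lambda}$ samples, then
$$\operatorname{dist}_\mu(f,\mathcal L_d)\le4\epsilon+6\exp\!\Big(-\frac{(r/2002)^4}{d}\Big).$$

*Proof.* Theorem 4.2 gives $\tau\le4\epsilon$. Take any $Z$ as in the definition of $\tau$, and put $A_\pm=\{f=\pm1\}\setminus Z$. A ball of radius $r/2$ that contains some $x\notin Z$ lies in $R_x$, so $g_x$ separates the two sets in it. Every other ball of that radius misses both sets. Apply Theorem 4.3 and let $\mu(Z)\to\tau$. ∎

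The regions may have any shape and may vary with $x$. If $R_x\subseteq B(x,\sqrt d)$, the mean local mass is at most $\Pr[\chi^2_d\le d/2]\le e^{-d/11}$, so the sample bound is exponential in $d$. Conversely, if $\mu(f\neq g)<\epsilon/2$ for some $g\in\mathcal L_d$, then the explainer $g_x=g$ can be certified from $O(1/\epsilon)$ samples.

Theorem 4.2 also has a consequence for Anchors (Ribeiro et al., 2018), which we prove in Appendix B.

**Corollary 4.5.** Let $\mu$ be uniform on $[0,1]^d$. Suppose that $g_x\equiv f(x)$ and that $R_x$ contains the $\ell_\infty$-ball of radius $s$ around $x$. Under the assumptions of Theorem 4.4 on $\gamma$, $\epsilon$, $\lambda$ and certification, $f$ is $6\epsilon$-close to a function of $k(\epsilon,s)$ features, where $k$ does not depend on $d$.

## 5 Explanations become auditable when the explained point is hidden

A centered region singles out the user, whose own decision is then not a fair test of it. This suggests a change in how explanations are requested. Let $E$ have regions $R_z=B(z,r)$.

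1. A user at $x$ privately draws $u$ uniformly from $B(0,r)$ and sets $z=x+u$.
2. The user receives $(B(z,r),g_z)$. This is a local explanation for $x$, since $x\in B(z,r)$.
3. The user reports whether $g_z(x)=f(x)$.

Call $\mathbb E\,L^\mu(z)$ the **blind loss**. It is the mean local loss of the explanations that users receive.

**Theorem 5.1 (auditing without model access).** For all $\mu$, $f$ and $E$, the blind loss equals $\Pr[g_z(x)\ne f(x)]$. Hence $\lceil\log(2/\delta)/(2\epsilon^2)\rceil$ users can estimate it within $\epsilon$ with probability $1-\delta$. Moreover, if $E$ has exceptional mass $\tau<\epsilon$, then some explainer of radius $r/2$ that uses the same local classifiers has blind loss less than $\epsilon$.

The proof is elementary and appears in Appendix D. The last statement says that at most a factor of two in radius is lost. The next example shows that a factor of order $d^{1/4}$ can be gained.

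**Theorem 5.2 (a high-dimensional example).** Let $d=2m\ge6$ and $\mu=\mathcal N(0,I_d)$. Let $f=\operatorname{sign}P$, where $P(x)=\sum_{k\le m}x_kx_{m+k}$. Let $E$ be the gradient explainer, with $R_x=B(x,r)$ and $g_x(y)=\operatorname{sign}(P(x)+\langle\nabla P(x),y-x\rangle)$. Then:

1. $\operatorname{dist}_\mu(f,\mathcal L_d)\ge1/4$.
2. $\tau\le r^2/\sqrt d$.
3. $\mathbb E_{x\sim\mu}L^\mu(x)\to0$ as $d\to\infty$ with $r=o(\sqrt d)$.
4. The blind loss is at most $2r^2/d$.

Items 1 and 2 show that the radius $d^{1/4}$ in Theorems 4.3 and 4.4 is optimal. For $d^{1/4}\ll r\ll\sqrt d$, these explanations are faithful, yet no auditor can certify them from $e^{o(d)}$ samples. When the same explainer is queried at displaced points, a constant number of users can certify it.

The procedure has three limitations. The provider must answer as a function of $z$, so it must not be able to link a request to the user's record. The user is a typical member of the region rather than its center. Finally, the procedure estimates only the mean loss. By Markov's inequality this bounds the fraction of poor explanations from above, but it does not estimate that fraction.

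## 6 Conclusion

On the distributions we consider, full access to the model lets an auditor certify centered linear explanations only when their radius is small or the model is nearly linear. What the auditor lacks is trusted knowledge of the population inside each region. A randomly displaced region comes with one trusted sample from that population, namely the user.

Our lower bounds concern deterministic explainers, as in the framework of Bhattacharjee and von Luxburg, and auditors who assume nothing about the distribution. We leave open the case of centered regions with freshly randomized local classifiers. It is also open whether Theorem 4.3 extends to other log-concave measures or to polynomial classifiers.

## References

- Austin, T. (2016). On the failure of concentration for the $\ell_\infty$-ball. *Israel J. Math.* arXiv:1309.3315.
- Bhagoji, A. N., Cullina, D., and Mittal, P. (2019). Lower bounds on adversarial robustness from optimal transport. *NeurIPS*.
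- Bhattacharjee, R. and von Luxburg, U. (2024). Auditing local explanations is hard. *NeurIPS*. arXiv:2407.13281.
- Bołbotowski, K. and Bouchitté, G. (2024). Kantorovich–Rubinstein duality theory for the Hessian. arXiv preprint.
- Bressan, M., Brukhim, N., Cesa-Bianchi, N., Esposito, E., Mansour, Y., Moran, S., and Thiessen, M. (2026). Learning conditional averages. arXiv:2602.11920.
- Chiesa, A. and Gur, T. (2018). Proofs of proximity for distribution testing. *ITCS*.
- Dasgupta, S., Frost, N., and Moshkovitz, M. (2022). Framework for evaluating faithfulness of local explanations. *ICML*.
- Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*
- van Erven, T. and Harremoës, P. (2014). Rényi divergence and Kullback–Leibler divergence. *IEEE Trans. Inf. Theory*.
- Fathi, M. (2018). A sharp symmetrized form of Talagrand's transport-entropy inequality for the Gaussian measure. arXiv:1806.06389.
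- Goldreich, O., Micali, S., and Wigderson, A. (1991). Proofs that yield nothing but their validity. *J. ACM*.
- Gross, L. (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.*
- Günther, E., Szabados, B., Bhattacharjee, R., Bordt, S., and von Luxburg, U. (2025). When are local post-hoc explanations informative? arXiv:2508.11441.
- Kellerer, H. G. (1984). Duality theorems for marginal problems. *Z. Wahrsch. Verw. Gebiete*.
- Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. AMS.
- Mahloujifar, S., Diochnos, D. I., and Mahmoody, M. (2019). The curse of concentration in robust learning. *AAAI*.
- Ribeiro, M. T., Singh, S., and Guestrin, C. (2018). Anchors: High-precision model-agnostic explanations. *AAAI*.
- Smilkov, D., Thorat, N., Kim, B., Viégas, F., and Wattenberg, M. (2017). SmoothGrad: removing noise by adding noise. arXiv:1706.03825.
- Yadav, C., Laufer, E. M., Boneh, D., and Chaudhuri, K. (2025). ExpProof: Operationalizing explanations for confidential models with ZKPs. arXiv:2502.03773.

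## A Proof of Theorem 4.1

### A.1 Notation

Rescale so that $r=1$. Put
$$a=1/200,\qquad b=a/100,\qquad \kappa=b^2/4,\qquad c=\kappa^2/10^4.$$
Throughout, $d$ is sufficiently large. Assumption 1 says that $p(x)\le e^{cd|x-y|}p(y)$ for all $x,y$. Let $V$ be the volume of the unit ball, and let
$$M_x=\{y\in B(x,1):g_x(y)\ne f(y)\},\qquad G=\{x:\operatorname{vol}(M_x)<e^{-ad}V\}.$$

### A.2 Main Proof

**Lemma A.1.** If the claim can be certified from $n\le e^{cd}$ samples, then $\mu(G)\ge1/4$.

**Lemma A.2.** If $\mu(G)\ge1/4$, there are $g\in\mathcal L_d$ and a set $W$ with $\mu(W)\ge1/20$ such that $\operatorname{vol}(\{f\ne g\}\cap B(x,1))\le e^{-\kappa d}V$ for all $x\in W$.

**Lemma A.3.** If $\operatorname{vol}(S\cap B(y,1-c))\le e^{-\kappa d}V$ for all $y\in S$, then $\mu(S)\le e^{-cd}$.

*Proof of Theorem 4.1.* Take $g$ and $W$ from Lemmas A.1 and A.2. The open $c$-neighborhood of $W$ has mass at least $1-\omega$. Let $S$ be its intersection with $\{f\ne g\}$. For each $y\in S$, the ball $B(y,1-c)$ lies in $B(x,1)$ for some $x\in W$. Lemma A.3 therefore applies, and $\mu(f\ne g)\le\omega+e^{-cd}$. ∎

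### A.3 Proof of Lemma A.1

Suppose that $\mu(G)<1/4$. Draw $x\sim\mu$. Then draw $y$ uniformly from $M_x$ if $x\notin G$, and uniformly from $B(x,1)$ otherwise. The joint density is at most $e^{ad}p(x)\mathbf 1[|x-y|\le1]/V$. Let $\bar p$ be the density of $y$, and let $P_y$ be the conditional law of $x$ given $y$.

Except with probability $e^{-ad}+e^{ad}2^{-d}$, we have $\bar p(y)\ge e^{-ad}p(y)$ and $|x-y|\ge1/2$. In that case $P_y$ is supported on $B(y,1)$ and has density at most $e^{(2a+c)d}/V$. Also, $B(x,1)\cap B(y,1)$ lies in a ball of radius $\sqrt{15/16}$, whose volume is at most $e^{-d/32}V$. Since $3a+c<1/32$, it follows that
$$\mathbb E\,P_y(B(x,1))\le3e^{-ad}.\tag{1}$$
Comparing $B(z,2)$ with $B(z,4)$ gives, for every $z$,
$$\mu(B(z,2))\le e^{6cd}2^{-d}\le e^{-ad}.\tag{2}$$

Let $N=\lceil e^{ad/4}\rceil$, draw $y_1,\dots,y_N$ independently from $\bar p$, and define
$$\nu_0=\frac1N\sum_iP_{y_i},\qquad\nu=\Big(1-\frac1N\Big)\nu_0+\frac1{N^2}\sum_i\delta_{y_i}.$$
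Except with probability $(n+n^2)/N=o(1)$, the $n$ draws from $\nu$ come from distinct components $P_{y_i}$. Given this event, their law averaged over the $y_i$ is $\mu^n$. So $\mathbb E[\nu^n]$ is $o(1)$-close to $\mu^n$.

Now draw $i$ uniformly and $x\sim P_{y_i}$. Let $Y=\nu(B(x,1))-N^{-2}$ be the mass of $R_x$ apart from the atom $y_i$. The component $P_{y_i}$ contributes at most $3e^{-ad}$ to $\mathbb EY$, by (1). The components with other indices are independent of $x$, and a draw from any of them is within distance $1$ of a $\mu$-distributed point. By (2), together they contribute at most $e^{-ad}$. Hence
$$\Pr[Y>N^{-2}]\le4N^2e^{-ad}=o(1).$$

If $x\notin G$, then $y_i\in M_x$ almost surely, so $Y\le N^{-2}$ implies $L^\nu(x)\ge1/2$. Therefore $\mathbb E\,\nu_0\{x\notin G:L^\nu(x)<1/2\}=o(1)$. Moreover, $\nu_0(G)$ is an average of $N$ independent $[0,1]$-valued variables of mean $\mu(G)<1/4$. Thus $L^\nu_{1/2}>1/2$ with probability $1-o(1)$, and Lemma 3.2 gives a contradiction. ∎

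### A.4 Proof of Lemma A.2

We first record a consequence of concentration.

**Lemma A.4.** Let $\mu(U)\ge1/10$ and $k\ge3$. Suppose that $\theta:U\to\mathbb R^k$ satisfies $|\theta(x)-\theta(x')|\le s$ whenever $|x-x'|\le c$. Then there is $x^*\in U$ such that $|\theta-\theta(x^*)|\le4s\sqrt k$ on a subset of $U$ of mass at least $1/20$.

*Proof.* Fix a unit vector $v$. Apply assumption 2 to the two parts of $U$ on which $\langle v,\theta\rangle$ is at most, and at least, its median. This shows that $\langle v,\theta\rangle$ is within $s$ of the median except on mass $2\omega$. For independent $x,x'\sim\mu|U$, we get
$$\Pr\big[|\langle v,\theta(x)-\theta(x')\rangle|>2s\big]\le40\omega.$$
A uniformly random unit vector satisfies $|v_1|\ge1/(2\sqrt k)$ with probability at least $1/2$. Averaging over $v$ gives $\Pr[|\theta(x)-\theta(x')|>4s\sqrt k]\le80\omega<1/2$. Now fix a suitable $x'=x^*$. ∎

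Let $G_1$ consist of those $x\in G$ for which $g_x$ is not constant on $B(x,b)$.

**Case 1: $\mu(G_1)<1/8$.** There are a constant $g$ and a set $W\subseteq G$ of mass at least $1/16$ such that $g_x=g$ on $B(x,b)$ for all $x\in W$. Within $B(x,1)$, the set $\{g_x\ne g\}$ is a cap of volume at most $(1-b^2)^{d/2}V\le e^{-2\kappa d}V$. Adding $\operatorname{vol}(M_x)$ proves the lemma.

**Case 2: $\mu(G_1)\ge1/8$.** For $x\in G_1$, let $\ell_x$ be the affine function with unit gradient $w_x$ that defines $g_x$. Put $\delta=e^{-ad/2}$. We claim that for $x,x'\in G_1$ with $|x-x'|\le b$,
$$|w_x-w_{x'}|\le\delta,\qquad|\ell_x(x)-\ell_{x'}(x)|\le\delta.\tag{3}$$

Choose $z\in B(x,b)$ with $\ell_x(z)=0$. The ball $B'=B(z,1-2b)$ lies in both regions. So $g_x$ and $g_{x'}$ differ on at most a fraction $\zeta=2e^{-ad}(1-2b)^{-d}=o(\delta)$ of it.

Since $g_x$ bisects $B'$, the slab between the hyperplane of $g_{x'}$ and its parallel through $z$ occupies a fraction at most $\zeta$ of $B'$. Such a slab of width $s$ occupies a fraction at least $\min(s,1)/2$, so $|\ell_{x'}(z)|\le2\zeta$. The two halfspaces through $z$ with normals $w_x$ and $w_{x'}$ differ on a fraction at most $2\zeta$, so the angle between the normals is at most $2\pi\zeta$. This proves (3).

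Lemma A.4 with $\theta(x)=x$, followed by assumption 2, gives a point $x_0$ with $\mu(B(x_0,d))\ge1-\omega$. Apply the lemma again with
$$U=G_1\cap B(x_0,d),\qquad\theta(x)=(w_x,\ell_x(x_0)),\qquad s=(d+2)\delta,$$
as (3) permits. We obtain $x^*$ and a set $W\subseteq U$ of mass at least $1/20$ such that $|\ell_x-\ell_{x^*}|\le d^3\delta$ on $B(x,1)$ for all $x\in W$. Within $B(x,1)$, the classifiers $g_x$ and $g=g_{x^*}$ then differ only on the slab $|\ell_x|\le d^3\delta$, of volume at most $d^4\delta V$. Adding $\operatorname{vol}(M_x)$ again proves the lemma. ∎

### A.5 Proof of Lemma A.3

Let $\sigma^2=(1-\kappa/4)/d$ and $\xi\sim\mathcal N(0,I_d)$. Let $k$ and $k_0$ be the densities of $\sigma\xi$ and $\sigma\xi/\sqrt2$.

By the $\chi^2$ tail bound, $1-\kappa/2\le|\sigma\xi|^2\le(1-c)^2$ except with probability $2e^{-\kappa^2d/512}$. On this shell $k\le e^{\kappa d/2}/V$, because $V\le(2\pi e/d)^{d/2}$. So for every $y\in S$,
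$$\int_Sk(y-y')\,dy'\le2e^{-\kappa^2d/512}+e^{-\kappa d/2}\le e^{-10cd}.\tag{4}$$

The function $k_0*(p\mathbf 1_S)$ has integral $\mu(S)$. Cauchy–Schwarz and the product formula for Gaussian densities give
$$\mu(S)^2\le\int\frac{(k_0*(p\mathbf 1_S))^2}{p}=\iint_{S\times S}p(y)\,k(y-y')\;\mathbb E\!\left[\frac{p(y')}{p\big(\frac{y+y'}2+\frac{\sigma\xi}2\big)}\right]dy'\,dy.$$
Gaussian concentration gives $\mathbb Ee^{cd\sigma|\xi|}\le e^{cd+c^2d/2}\le e^{2cd}$. By assumption 1, the expectation in the display is therefore at most $e^{cd}e^{cd|y-y'|/2}$. By Cauchy–Schwarz and (4),
$$\int_Sk(y-y')e^{cd|y-y'|/2}\,dy'\le e^{cd}e^{-5cd}.$$
Hence $\mu(S)^2\le e^{-3cd}\mu(S)$. ∎

## B Proofs of Theorem 4.2 and Corollary 4.5

*Proof of Theorem 4.2, part 1.* Choose $Z$ as in the definition of $\tau$, with $\mu(Z)<\epsilon/2$. Removing $Z$ leaves no errors, so $\widetilde L^\nu_\gamma\le\nu(Z)$ for every $\nu$. Accept if at most a $3\epsilon/4$ fraction of the sample lies in $Z$. By Chernoff's bound, $O(1/\epsilon)$ samples suffice.

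*Proof of part 2.* Let $C=\{(x,y):y\in R_x,\ g_x(y)\ne f(y)\}$. The duality theorem of Kellerer (1984) states that, for Borel $C$,
$$\sup_\pi\pi(C)=\inf\{\mu(Z_1)+\mu(Z_2):C\subseteq(Z_1\times\mathbb R^d)\cup(\mathbb R^d\times Z_2)\},$$
where $\pi$ ranges over couplings of $\mu$ with itself. Taking $Z=Z_1\cup Z_2$ shows that the right side is at least $\tau$. So some coupling has $\pi(C)\ge4\epsilon$.

Let $N=\lfloor\epsilon/(20\lambda)\rfloor$, so that $N\ge0.049\,\epsilon/\lambda\ge49/\epsilon$. Draw $N$ independent pairs $(x_i,y_i)\sim\pi$, and let
$$\nu=\frac1{2N}\sum_i(\delta_{x_i}+\delta_{y_i}).$$
Draws from distinct pairs are independent with law $\mu$. Hence $\mathbb E[\nu^n]$ is within $n^2/(2N)\le0.16$ of $\mu^n$.

Call pair $i$ *isolated* if $R_{x_i}$ contains no point of another pair. Each pair fails to be isolated with probability at most $2N\lambda\le\epsilon/10$. So with probability at least $0.9$, fewer than $\epsilon N$ pairs fail. By Chernoff's bound, at least $3\epsilon N$ pairs lie in $C$, except with probability $e^{-\epsilon N/8}<0.01$. Thus with probability at least $0.89$ there are more than $2\epsilon N$ isolated pairs in $C$.

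These pairs are disjoint. For any discarded set $Z$ and any such pair, either $Z$ contains one of its points, or $L^{\nu|Z^c}(x_i)\ge1/2$. Each pair therefore contributes at least $1/(2N)$ to the trimmed loss, and $\widetilde L^\nu_\gamma>\epsilon$. Lemma 3.2 applies because $0.11+0.16<1/3$. ∎

*Proof of Corollary 4.5.* By Theorem 4.2, choose an exceptional set $Z$ with $\mu(Z)\le5\epsilon$. The sets $A_\pm=\{f=\pm1\}\setminus Z$ are at $\ell_\infty$-distance at least $s$. So $F=\min(1,\operatorname{dist}_\infty(\cdot,A_-)/s)$ is $(1/s)$-Lipschitz for $\ell_\infty$, and it equals $0$ on $A_-$ and $1$ on $A_+$.

By Austin (2016, Theorem 1.1), every $(1/s)$-Lipschitz function on $([0,1]^d,\ell_\infty)$ is within $\epsilon/2$ in $L^1$ of a function of $k(\epsilon,s)$ coordinates. Thresholding this approximation of $F$ at $1/2$ gives a classifier that differs from $f$ on mass at most $\mu(Z)+\epsilon$. ∎

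## C Proof of Theorem 4.3

In this appendix $\mu=\mathcal N(0,I_d)$. The core of the proof is the following lemma.

**Lemma C.1 (localization with equal means).** Let $1\le h\le d$. Let $\alpha_1,\alpha_2$ be probability measures on compact sets $A_1,A_2$, with equal means and with $\alpha_i\le e^h\mu$. Then there are probability measures $\alpha_i'$ on $A_i$, with a common mean $z$, such that
$$\alpha_i'\{x:|x-z|>1000(hd)^{1/4}\}\le(de^h)^{-1000}\qquad(i=1,2).$$

### C.1 Main Proof

Let $h=(r/1001)^4/d\le d$. The theorem is trivial if $h<1$. So let $h\ge1$, and suppose that every $g\in\mathcal L_d$ misclassifies mass greater than $6e^{-h}$.

**Step 1: creating a margin.** Tile $\mathbb R^d$ by cubes of side $1/d$, and keep those that meet $B(0,3\sqrt d)$. The others have total mass at most $e^{-d}\le e^{-h}$. The kept cubes have diameter $d^{-1/2}$ and lie in $B(0,4\sqrt d)$. So the Gaussian density varies by a factor of at most $e^4$ on each of them.

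Put $\eta=e^{-h}/(110d^2)$. For a kept cube $C$, let $W$ be the closed convex hull of $A_+\cap C$, and let
$$W'=\{x:x\pm\eta e_k\in W\text{ for }k=1,\dots,d\}.$$
Every line parallel to $e_k$ meets $W$ in an interval. Hence $\operatorname{vol}(W\setminus W')\le2\eta d^2\operatorname{vol}(C)$, and so $\mu(W\setminus W')\le e^{-h}\mu(C)$.

Let $A_+'$ be the union of the sets $W'$, and define $A_-'$ in the same way. These sets are compact, and $\mu(A_\pm\setminus A'_\pm)\le2e^{-h}$. So every linear classifier misclassifies mass at least $2e^{-h}$ of the pair $(A_+',A_-')$.

**Step 2: measures with equal means.** Let $\ell$ range over affine functions. Let $u=(u_+,u_-)$ range over pairs with $0\le u_\pm\le\mathbf 1_{A'_\pm}$, which form a weakly compact convex subset of $L^2(\mu)^2$. The minimax theorem gives
$$\max_u\inf_\ell\int\big[u_+(1-\ell)+u_-(1+\ell)\big]d\mu=\inf_\ell\Big[\int_{A_+'}(1-\ell)_+\,d\mu+\int_{A_-'}(1+\ell)_+\,d\mu\Big].$$
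The right side is at least $2e^{-h}$, because the hinge loss dominates the classification error. The inner infimum on the left is $-\infty$ unless $\int(u_+-u_-)\ell\,d\mu=0$ for every $\ell$. So for a maximizer, $u_+\mu$ and $u_-\mu$ have equal means and equal masses, and the masses are at least $e^{-h}$. After normalization they satisfy the hypotheses of Lemma C.1.

**Step 3: a contradiction in one ball.** Take $\alpha'_\pm$ and $z$ from Lemma C.1, and let $r'=1000(hd)^{1/4}\le r-1$. Every cube that meets $B(z,r')$ lies in $B(z,r)$. Both sets $A'_\pm$ meet $B(z,r')$, so both sets $A_\pm$ meet $B(z,r)$. Their separator in $B(z,r)$ is therefore nonconstant, and is given by an affine function $\ell$ with unit gradient. By symmetry, assume that $\ell(z)\le0$.

For each cube that meets $B(z,r')$, we have $\ell\ge0$ on the hull $W$ of its part of $A_+$. Some partial derivative of $\ell$ has absolute value at least $1/\sqrt d$, so $\ell\ge\eta/\sqrt d$ on $W'$. Everywhere on $A_+'$ we have $|\ell-\ell(z)|\le8\sqrt d$. Since $\alpha_+'$ has mean $z$,
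$$0=\int(\ell-\ell(z))\,d\alpha_+'\ge\frac{\eta}{2\sqrt d}-8\sqrt d\,(de^h)^{-1000}>0.$$
This contradiction proves the theorem. ∎

### C.2 Proof of Lemma C.1

For $q>1$, the Rényi divergence is
$$\mathsf D_q(\alpha\|\Gamma)=\frac1{q-1}\log\int\Big(\frac{d\alpha}{d\Gamma}\Big)^qd\Gamma.$$
It is nonnegative, and it is nondecreasing and left-continuous in $q$. Both $\mathsf D_q$ and the relative entropy $\mathrm{KL}$ are lower semicontinuous in $(\alpha,\Gamma)$ for weak convergence (van Erven and Harremoës, 2014). It follows that $\mathsf D_q(\alpha\|\Gamma)$ is jointly lower semicontinuous in $(q,\alpha,\Gamma)$.

Let $T=\frac12\log(d/h)$. For $t\in[0,T]$, define $q=q(t)$ and $w=w(t)$ by
$$1-\frac1q=\frac15e^{-1.9t},\qquad w=10^{-4}e^{(t-T)/10}.$$
Then $1<q\le5/4$, $\dot q=-1.9\,q(q-1)$ and $\dot w=w/10$.

Let $\mathcal P$ be the set of pairs of probability measures on $A_1$ and $A_2$ with equal means. It is weakly compact. For a pair $\beta=(\beta_1,\beta_2)\in\mathcal P$ with mean $z$, put
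$$\Gamma=\mathcal N(z,e^{-t}I),\qquad H_i=\mathrm{KL}(\beta_i\|\Gamma),\qquad D_i=\mathsf D_q(\beta_i\|\Gamma),$$
$$F(t,\beta)=H_1+H_2+w\,(D_1+D_2).$$

**Lemma C.2.** Let $t<T$, and suppose that $\beta$ minimizes $F(t,\cdot)$ over $\mathcal P$ with finite value. Then the right derivative in $t$, with $\beta$ held fixed, satisfies $\partial_t^+F\le(2+700w)F$.

We first bound $F(0,\alpha)$. If $z$ is the mean of the $\alpha_i$, then $0\le H_i=\mathrm{KL}(\alpha_i\|\mu)-|z|^2/2$. So $H_i\le h$ and $|z|^2\le2h$. Also $D_i\le\mathsf D_2(\alpha_i\|\Gamma)\le2h+|z|^2\le4h$. Thus $F(0,\alpha)+1\le4h$.

The function
$$\Psi(t,\beta)=(F(t,\beta)+1)\exp\Big(-\int_0^t(2+700w)\Big)$$
is lower semicontinuous, so it attains its minimum on $[0,T]\times\mathcal P$. The minimum is at most $4h$. At a minimizer with $t<T$, Lemma C.2 would give $\partial_t^+\Psi<0$, which is impossible. So the minimum is attained at some $(T,\alpha')$. Since $\int_0^Tw\le10^{-3}$,
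$$F(T,\alpha')\le4h\,e^{2T+0.7}\le10d,\qquad\text{and hence}\qquad D_i\le10^5d.$$

Let $z$ now be the mean of the $\alpha_i'$, and let $S=\{x:|x-z|^2>10^6de^{-T}\}$. This is the set in the statement, because $de^{-T}=\sqrt{hd}$. Chernoff's bound gives $\Gamma(S)\le2^{d/2}e^{-250000d}$. By Hölder's inequality,
$$\alpha_i'(S)\le\big(e^{D_i}\Gamma(S)\big)^{1-1/q(T)}\le\exp\big(-2\cdot10^4\,h^{0.95}d^{0.05}\big).$$
Finally, $h^{0.95}d^{0.05}\ge h+\frac1{20}\log(d/h)\ge\frac1{20}(h+\log d)$. ∎

### C.3 Proof of Lemma C.2

Use the coordinates $\xi=e^{t/2}(x-z)$, in which $\Gamma$ is standard and both $\beta_i$ have mean zero. Let $\rho_i=d\beta_i/d\Gamma$, and let $\hat\beta_i$ be the probability measure proportional to $\rho_i^q\,\Gamma$. Put
$$K_i=\mathbb E_{\beta_i}\xi\xi^\top,\qquad J_i=K_i^{-1}-I,\qquad\hat K_i=\mathbb E_{\hat\beta_i}\xi\xi^\top,\qquad\hat H_i=\mathrm{KL}(\hat\beta_i\|\Gamma).$$
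Each $K_i$ is positive definite because $\beta_i$ has a density. Gaussians maximize entropy for a given covariance, so
$$\Phi:=\sum_i\operatorname{tr}(K_i-I-\log K_i)\le2(H_1+H_2).\tag{5}$$

**Step 1: the time derivative.** The log-density of $\Gamma$ has $t$-derivative $-(|\xi|^2-d)/2$. The left derivative of $D_i$ in $q$ is $(\hat H_i-D_i)/(q(q-1))$. Using the formulas for $\dot q$ and $\dot w$, we get
$$\partial_t^+F=\sum_i\Big[\tfrac12\operatorname{tr}(K_i-I)+w\big(\tfrac12\operatorname{tr}(\hat K_i-I)-1.9\hat H_i+2D_i\big)\Big].\tag{6}$$
We may differentiate under the integral because the density of $\Gamma$ is smooth and positive on the compact supports, $q$ decreases in $t$, and the difference quotients of $\rho_i^q$ in $q$ are monotone. If some $\hat H_i$ is infinite, the derivative is $-\infty$ and we are done. So assume that both are finite.

**Step 2: the second variation.** Fix $v\in\mathbb R^d$, and let $\psi_i=\langle K_i^{-1}v,\xi\rangle$. For small $|s|$, the measures $(1+s\psi_i)\beta_i$ are probability measures on $A_i$, and both have mean $sv$. They therefore form a pair in $\mathcal P$, with reference measure $\mathcal N(sv,I)$. For this pair,
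$$H_i(s)=\mathbb E_{\beta_i}\big[(1+s\psi_i)\log((1+s\psi_i)\rho_i)\big]-s^2|v|^2/2.$$
Hence $H_i''(0)=\mathbb E_{\beta_i}\psi_i^2-|v|^2=v^\top J_iv$. Similarly,
$$e^{(q-1)(D_i(s)-D_i(0))}=\mathbb E_{\hat\beta_i}\Big[(1+s\psi_i)^q\,e^{(q-1)(-s\langle v,\xi\rangle+s^2|v|^2/2)}\Big].$$
A positive function $G$ with $G(0)=1$ satisfies $(\log G)''(0)\le G''(0)$. Applying this to the right side gives
$$
\begin{aligned}
D_i''(0)&\le\mathbb E_{\hat\beta_i}\big[q\psi_i^2-2q\psi_i\langle v,\xi\rangle+(q-1)\langle v,\xi\rangle^2\big]+|v|^2\\
&=v^\top\big(qJ_i\hat K_iJ_i+I-\hat K_i\big)v.
\end{aligned}
$$
Since $\beta$ is a minimizer and $v$ is arbitrary,
$$\sum_i\Big[J_i+w\big(qJ_i\hat K_iJ_i+I-\hat K_i\big)\Big]\succeq0.\tag{7}$$

**Step 3: combining the two.** Take the matrix $Q$ of Lemma C.3 below, and put $S_i=I-Q+qJ_iQJ_i$. Since $q\le5/4$, that lemma gives
$$0\preceq S_i\preceq1.8I,\qquad\operatorname{tr}S_1+\operatorname{tr}S_2\le35\Phi.$$
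The trace of $Q/2$ times the matrix in (7) is nonnegative. Add it to (6), use item 1 of Lemma C.3, and drop the nonpositive term $-w\operatorname{tr}(I-Q)$. This gives
$$\partial_t^+F\le\Phi+w\sum_i\Big[\tfrac12\operatorname{tr}(S_i\hat K_i)-1.9\hat H_i+2D_i\Big].$$
Apply the entropy inequality $\mathbb E_{\hat\beta_i}Y\le\hat H_i+\log\mathbb E_\Gamma e^Y$ to $Y=\xi^\top S_i\xi/3.8$. Using $-\log(1-x)\le19x$ on $[0,18/19]$, we obtain
$$\tfrac12\operatorname{tr}(S_i\hat K_i)-1.9\hat H_i\le-\tfrac{1.9}2\log\det(I-S_i/1.9)\le9.5\operatorname{tr}S_i.$$
Together with (5), this yields
$$\partial_t^+F\le2(H_1+H_2)+665w(H_1+H_2)+2w(D_1+D_2)\le(2+700w)F.\qquad∎$$

### C.4 Technical Lemma

**Lemma C.3.** Let $K_1,K_2$ be positive definite, let $J_i=K_i^{-1}-I$, and let $\Phi=\sum_i\operatorname{tr}(K_i-I-\log K_i)$. There is a matrix $0\preceq Q\preceq I$ such that

1. $\sum_i\operatorname{tr}(K_i-I+QJ_i)\le2\Phi$,
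2. $J_iQJ_i\preceq\frac{16}{25}I$ for $i=1,2$,
3. $\sum_i\operatorname{tr}(J_iQJ_i)\le8\Phi$ and $\operatorname{tr}(I-Q)\le12.5\,\Phi$.

*Proof.* Sums over $j$ run over the $2d$ eigenvalues of $J_1$ and $J_2$, all of which exceed $-1$. We have $\Phi=\sum_j\phi(j)$, where
$$\phi(j)=\frac1{1+j}-1+\log(1+j),\qquad\phi'(j)=\frac j{(1+j)^2}.$$
In particular, $\min(j^2,1)\le8\phi(j)$.

For $s\in(0,1)$, call $j$ *frozen at level $s$* if $j>s$ or $j<-4/5$, and *free* otherwise. Let $\Pi_{s,i}$ be the orthogonal projection onto the span of the frozen eigenvectors of $J_i$. Let $\Pi_s$ be the orthogonal projection onto the sum of these two spaces. Define
$$Q=\int_0^1(I-\Pi_s)\,2s\,ds.$$

*Items 2 and 3.* Let $\chi(j)=\int_0^1\mathbf 1[j\text{ is free at level }s]\,2s\,ds$. This equals $1$ on $[-4/5,0]$, equals $1-j^2$ on $[0,1]$, and vanishes elsewhere. Since $\Pi_s\succeq\Pi_{s,i}$, we have $Q\preceq\chi(J_i)$, and so $J_iQJ_i\preceq J_i^2\chi(J_i)$. Counting ranks gives $\operatorname{tr}(I-Q)\le\sum_j(1-\chi(j))$. Both items now follow from
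$$j^2\chi(j)\le\min\big(j^2,\tfrac{16}{25}\big),\qquad1-\chi(j)\le\tfrac{25}{16}\min(j^2,1).$$

*Item 1.* The projection $\Pi_s-\Pi_{s,1}$ has rank at most $\operatorname{rank}\Pi_{s,2}$, and its range lies in the span of the free eigenvectors of $J_1$. Since $-J_1\preceq sI+(-J_1-sI)_+$, we get
$$-\operatorname{tr}(\Pi_sJ_1)\le-\sum_{\text{frozen }j\text{ of }J_1}j\;+\;s\operatorname{rank}\Pi_{s,2}\;+\sum_{\text{free }j\text{ of }J_1}(-j-s)_+.$$
Add the same inequality with the indices exchanged. In the sum, each eigenvalue contributes $s-j$ if it is frozen and $(-j-s)_+$ if it is free. Let $C(j)$ be the integral of this contribution against $2s\,ds$. Then
$$\sum_i\operatorname{tr}(K_i-I+QJ_i)-2\Phi\le\sum_j\big(\Delta(j)+C(j)\big),$$
where
$$\Delta(j)=\frac1{1+j}-1+j-2\phi(j)=\int_0^j\frac{x^2}{(1+x)^2}\,dx.$$
It remains to check that $\Delta(j)+C(j)\le0$ in each of three cases.

- If $j\ge0$, then $C(j)=-\int_0^j\min(x^2,1)\,dx\le-\Delta(j)$.
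- If $-4/5\le j<0$, then $C(j)=|j|^3/3\le-\Delta(j)$.
- If $j<-4/5$, then $C(j)=2/3-j$. With $k=1/(1+j)>5$, we get $\Delta(j)+C(j)=\frac53-k+2\log k<0$. ∎

## D Proofs of Theorems 5.1 and 5.2

*Proof of Theorem 5.1.* The law of $(x,z)$ is proportional to $\mathbf 1[|x-z|\le r]\,\mu(dx)\,dz$. So given $z$, the point $x$ has law $\mu$ conditioned on $B(z,r)$. Hence $\Pr[g_z(x)\ne f(x)\mid z]=L^\mu(z)$. Averaging over $z$ proves the identity, and Hoeffding's inequality gives the sample bound.

For the last statement, take an exceptional set $Z$ with $\mu(Z)<\epsilon$, and a sequence $(x_k)$ that is dense in $Z^c$. On $B(z,r/2)$, use $g_{x_k}$ for the first $x_k$ in the interior of that ball, and use $g_z$ if there is none. If the user's point $x$ lies outside $Z$, such an $x_k$ exists almost surely. It satisfies $|x-x_k|\le r$, so $g_{x_k}(x)=f(x)$. By the identity, the blind loss is at most $\mu(Z)$. ∎

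*Proof of Theorem 5.2.* Write $x=(x',x'')$ with $x',x''\in\mathbb R^m$. Since $g_x(y)=\operatorname{sign}(P(y)-P(y-x))$, an error at $y$ requires
$$|P(y)|\le|P(y-x)|.\tag{8}$$
Given $x'$, the value $P(x)$ is a centered Gaussian of variance $|x'|^2$. Since $\mathbb E|x'|^{-2}=1/(m-2)$,
$$\mu(|P|\le s)\le\frac{2s}{\sqrt{2\pi(m-2)}}\le\frac{2s}{\sqrt d}.\tag{9}$$
If $u$ is rotation invariant with $|u|\le r$, then $\mathbb EP(u)^2=m\,\mathbb E[u_1^2u_2^2]\le r^4/(2d)$. Hence
$$\mathbb E|P(u)|\le r^2/\sqrt d.\tag{10}$$

1. For almost every $x$, the points $\pm(x',x'')$ share one label and the points $\pm(x',-x'')$ share the other. The two pairs have the same midpoint, so every linear classifier errs on at least one of the four points.

2. We have $|P(y-x)|\le r^2/2$ for $y\in R_x$. By (8), the set $Z=\{|P|\le r^2/2\}$ is exceptional. Now apply (9).

3. Draw $x\sim\mu$ and $y\sim\mu|B(x,r)$. Both $y$ and $y-x$ are rotation invariant. By (10), $P(y-x)/\sqrt d\to0$ in probability. Also $|y|/\sqrt d\to1$ in probability. So $y$ can be coupled with a standard Gaussian vector $\tilde y$ of the same direction, with $P(y)/P(\tilde y)\to1$ in probability. By (9), the probability of (8) tends to zero.

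4. The displacement $u$ is independent of $x$. By Theorem 5.1 and (8)–(10), the blind loss is at most $\Pr[|P(x)|\le|P(u)|]\le2r^2/d$. ∎
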